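# Network Moments at Unit Cost: The Optimal Statistical-Computational Trade-Off for All Motifs in Moderately Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced network moments exchange accuracy for speed on terms that worsen quickly with sparsity. For a motif with $s$ edges in a network of density $\rho$, a budget of $t$ operations leaves a relative variance of order $\rho^{-s}/t$. We show that the sparsity factor can be removed entirely.

Consider a graphon network on $n$ nodes whose edge probabilities have a known bound $\rho$. The network is accessed by range queries, which sorted adjacency lists support. For every connected motif we construct an unbiased estimator of the normalized moment with expected total cost $O(t)$ and variance at most $\sigma^2/n+C/t$. Here $\sigma^2/n$ is the leading variance of the complete moment, and $C$ does not depend on $\rho$. The result requires $t\le n^2\rho$ and $\min(n,t)\gtrsim\rho^{-C_0d}$, where $d$ is the maximum degree of the motif and $C_0$ is a very large absolute constant. Both terms are optimal in the range-query model, the second up to its constant.

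In this regime, every non-degenerate network moment can therefore be estimated efficiently in time nearly linear in the number of nodes. Under a further polynomial density condition, the same budget gives higher-order accurate confidence intervals without knowledge of degeneracy.

## 1 Introduction

### 1.1 Background: network method-of-moments

Let $X_1,\dots,X_n$ be i.i.d. Uniform$[0,1]$ latent positions. Given these positions, the adjacency entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $W_{ij}=\rho f(X_i,X_j)$. The graphon $f$ is an unknown symmetric measurable function with values in $[0,1]$. The number $\rho$ is a known upper bound on the edge probabilities and may depend on $n$.

Fix a connected motif $R$ with vertex set $[r]$, $s\ge1$ edges and maximum degree $d$. Its normalized moment is
$$\theta:=\mathbb E\prod_{ab\in R}f(X_a,X_b).$$
Put $Y:=A/\rho$ and $Y_R(\mathbf u):=\prod_{ab\in R}Y_{u_au_b}$. The *complete moment* $\hat\theta_n$ is the average of $Y_R$ over all ordered $r$-tuples of distinct nodes. Such statistics are the basis of the network method-of-moments (Bickel et al., 2011; Zhang and Xia, 2022).

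### 1.2 Computational challenge: why sparsity is expensive

Direct evaluation of $\hat\theta_n$ takes order $n^r$ operations. Shao, Xia and Zhang (2023) carried Blom's (1976) incomplete U-statistics over to networks, averaging over only $t=n^\alpha$ tuples. In their notation the parameter is $\mu=r!\rho^s\theta$. After normalization, the variance of their estimator contains the term $\rho^{-s}/t$, because most sampled tuples carry no copy of $R$. Matching the complete moment thus needs $t\gg n\rho^{-s}$.

Sublinear counting algorithms choose tuples by following edges (Eden et al., 2017; Assadi et al., 2019). They work on arbitrary graphs. For an $r$-clique in our model, the variance bound of Assadi et al. gives a cost of order $\rho^{-(s-r/2)}\varepsilon^{-2}$ at relative accuracy $\varepsilon$. Marcussen et al. (2025) obtain average-case cost $\rho^{-O(d)}$ on Erdős–Rényi graphs at fixed accuracy.

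Efficient inference needs $\varepsilon\ll n^{-1/2}$, so the factor that multiplies $\varepsilon^{-2}$ decides the cost. We ask whether that factor must depend on the sparsity at all.

### 1.3 Two aspects of cost: reading and computing

Sparse networks are commonly stored as adjacency lists sorted by node index. We model this by *range queries*. A query names a node $u$ and an interval of indices, and returns the neighbors of $u$ in that interval. It costs one plus the number of neighbors returned. On sorted lists, binary search adds $O(\log n)$ per query. Since node indices are exchangeable here, the model is close to the hash-ordered access of Tětek and Thorup (2022).

We also charge one unit for each arithmetic operation, memory access and random draw. The *cost* of an algorithm is the sum of all these charges. Computation is the harder part. Even with the relevant edges in memory, the usual samplers make about $1/\rho$ attempts per triangle found, and more for larger cliques.

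### 1.4 Our contributions

Suppose that $t\le n^2\rho$ and that $n$ and $t$ exceed a fixed power of $r\rho^{-d}$. We show that the best variance of an unbiased estimator with cost of order $t$ is
$$\frac{\sigma^2}{n}+\Theta\Big(\frac1t\Big)\tag{1}$$
at every graphon with $f\le1/2$ and $\theta$ bounded away from zero (Theorems 2.1 and 3.1). The upper bound holds for all graphons. Biased estimators cannot improve the order $1/n+1/t$ in the minimax sense. Sparsity therefore costs only a set-up charge, which is added to $\varepsilon^{-2}$ and does not multiply it.

| Method | Cost of accuracy $n^{-1/2}$ for an $r$-clique |
|---|---|
| Reduced moment (Shao et al., 2023) | $n\rho^{-s}$ |
| Edge sampling (Assadi et al., 2019) | $n\rho^{-(s-r/2)}$ |
| Any method reading $A$ one entry at a time | at least $n/\rho$ |
| This paper, for $n\gtrsim\rho^{-C_0d}$ | $n$, which is optimal |

The construction also yields confidence intervals with coverage error $\rho^{-O(1)}n^{-1}\log^2n$ at linear cost, for degenerate and non-degenerate moments alike (Theorem 4.1). For cycles, we show that some polynomial density condition is necessary when queries are data-oblivious (Theorem 3.2).

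The method treats the orders of the Hoeffding decomposition separately.

1. Terms involving three or more nodes are handled in batches by fast matrix multiplication. Expanding to second order around a bounded surrogate for $Y$ makes the variance of a batch fall like $k^{-3}$, while its cost grows like $k^{2.81}$. This gap pays for the sparsity.
2. Terms involving two nodes are removed by control variates that need only one true edge per sample.
3. Terms involving one node are estimated from a few edges per node.

Several ingredients are borrowed. Bounded surrogates are the *dense models* of Green and Tao (2008) and Reingold et al. (2008); see Conlon et al. (2014) for their use in subgraph counting, and Frieze and Kannan (1999) for cut-norm approximation. Tětek (2022) combined sampling with fast matrix multiplication to count triangles. An estimated first projection serves as a control variate in the semi-supervised U-statistics of Kim et al. (2024). Balanced designs and Gaussian smoothing appear in Shao et al. (2023). To our knowledge, the trade-off (1) and the constructions in Sections 2.3 and 2.4 are new.

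All proofs are in the Supplementary Material.

## 2 Reduction of network moments at unit cost

### 2.1 Main result

Define
$$\gamma_v(x):=\mathbb E\Big[\prod_{ab\in R}f(X_a,X_b)\,\Big|\,X_v=x\Big],\qquad g:=\sum_{v=1}^r(\gamma_v-\theta),\qquad\sigma^2:=\mathbb Eg^2(X_1).$$
The moment is *degenerate* if $\sigma=0$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $R$. We write $\operatorname{avg}$ for a uniform average.

We assume that $1/\rho$ is an integer. This can be arranged by increasing $\rho$ by a factor of at most two. Let $\lambda$ be a positive integer multiple of $r\rho^{-d}$, by default $r\rho^{-d}$ itself, and set
$$k=\lambda^{48},\qquad\ell=k^{13},\qquad L=\ell^{13},\qquad t_0=L^{85}.\tag{2}$$
Thus $t_0=\lambda^{C_0}$ for an absolute constant $C_0<7\times10^5$. Queries are *data-oblivious* if they are chosen independently of the network.

**Theorem 2.1.** *Let $n\ge t_0$, and let $t$ be an integer with $t_0\le t\le n^2\rho$. There is an estimator $\hat\theta$ with data-oblivious queries such that, for every graphon, its expected cost is at most $Ct$ and*
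$$\mathbb E\hat\theta=\theta,\qquad\operatorname{Var}(\hat\theta)\le\frac{\sigma^2}n+\frac Ct,\qquad\mathbb E(\hat\theta-\hat\theta_n)^2\le\frac Ct.$$

**Remark 2.1.** Suppose $\rho^d\ge n^{-10^{-6}}$ and $n$ is large. If $t/n\to\infty$, however slowly, then $\hat\theta-\hat\theta_n=o_p(n^{-1/2})$. For a degenerate moment, the choice $t=n^2\rho$ gives variance $O(1/(n^2\rho))$ at cost $O(n^2\rho)$.

### 2.2 Two elementary tools

For a $q\times q$ matrix $M$, put $\|M\|_\square:=q^{-2}\max_{x,y\in[-1,1]^q}|x^\top My|$. Let $F_{ij}:=f(X_i,X_j)$. A *tile* is a square submatrix whose rows and columns are indexed by disjoint node sets.

**Lemma 2.1 (dense model).** *From a $q\times q$ tile of $Y$ one can compute, deterministically and in $O(q^5)$ operations, a matrix $\hat F$ with entries in $[0,1]$ such that on this tile*
$$\big(\mathbb E\|Y-\hat F\|_\square^4\big)^{1/4}\vee\big(\mathbb E\|F-\hat F\|_\square^4\big)^{1/4}\le3\rho^{-1}q^{-1/4}.$$

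The second tool is the *star sampler*. Its target is
$$\operatorname{avg}_{w_1,\dots,w_j,y}\ Y_{uw_1}\cdots Y_{uw_j}\,\chi(u,w_1,\dots,w_j,y),\qquad0\le j\le d.$$
The $w_i$ range over disjoint intervals that exclude $u$ and have lengths divisible by $1/\rho$. The function $\chi\in[0,1]$ is a product of $O(1)$ stored entries and may depend on $A$.

Cut each interval into *windows* of length $1/\rho$. Draw $y$ uniformly, and query one uniform window in each interval. Return the sum of $\chi$ over all ways to choose one reported neighbor per window. The node $u$ may be fixed or drawn uniformly as well.

**Lemma 2.2.** *Given $A$, a draw of the star sampler is unbiased for its target. It lies in $[0,\rho^{-j}]$, its second moment is at most $2^j$, and its expected cost is $O(1)$.*

### 2.3 Boxes: a second-order expansion

A *box* of side $q$ is a product $Q=Q_1\times\dots\times Q_r$ of disjoint sets of $q$ nodes, chosen independently of the data. Write $\theta_Q:=\operatorname{avg}_QY_R$. For a motif edge $e=ab$, let $Y^e$ be the restriction of $Y$ to $Q_a\times Q_b$.

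Take a box of side $L$. Read every $Y^e$ and store its rows by windows. Cut $Y^e$ into $\ell\times\ell$ tiles and apply Lemma 2.1 to each tile, obtaining $\hat F^e$. This costs $O(N_Q)$, where $N_Q:=L^2\ell^3$.

Number the motif edges $1,\dots,s$ and put $D^e:=Y^e-\hat F^e$. Telescoping twice gives
$$\prod_eY^e=\sum_jY^j\prod_{e\ne j}\hat F^e-(s-1)\prod_e\hat F^e+\sum_{i<j}\psi_{ij},\qquad\psi_{ij}:=D^iD^j\prod_{e<i}Y^e\prod_{e>i,\,e\ne j}\hat F^e.\tag{3}$$
Estimate the average of each of the first $s+1$ terms by $N_Q$ draws of the star sampler.

For $\psi_{ij}$ we use the following *trial*. Call the endpoints of edges $i$ and $j$ *marked*. There are three or four of them; fix a set $T$ of three. Order the unmarked vertices, and let $d_a$ count the edges $e<i$ that join an unmarked vertex $a$ to an earlier unmarked vertex. From each $Q_a$, draw with replacement a list of length
$$n_a=\begin{cases}k,&a\in T,\\1,&a\text{ is marked and }a\notin T,\\\rho^{-d_a},&a\text{ is unmarked.}\end{cases}$$
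The trial returns the exact average of $\psi_{ij}$ over the product of the lists. Average $\lceil N_Qk^{-17/6}\rceil$ independent trials. Let $\tilde\theta_Q$ be the resulting estimate of the box average of (3).

**Lemma 2.3.** *The estimator $\tilde\theta_Q$ has expected cost $O(N_Q)$. It satisfies $\mathbb E[\tilde\theta_Q\mid A]=\theta_Q$ and $\mathbb E(\tilde\theta_Q-\theta_Q)^2\le C/N_Q$.*

### 2.4 Blocks: control variates for pairs

Averaging independent boxes would not suffice. The one-node and two-node fluctuations of $\theta_Q$ are generally much larger than $N_Q^{-1/2}$. We cancel the former by a balanced design and the latter by control variates.

A *block* $B$ is a box whose sides are intervals of length $m$, a multiple of $L$. Cut each $B_a$ into consecutive *cells* of $L$ nodes. For every motif edge, apply Lemma 2.1 to each $L\times L$ tile that involves a first cell. With these new dense models, define for every pair $a<b$, adjacent or not,
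$$\hat\Psi_{ab}(u_a,u_b):=\operatorname{avg}\prod_{e\ne ab}\hat F^e,\qquad\phi_{ab}:=Y^{ab}\,\hat\Psi_{ab}.$$
In the average, the other $r-2$ nodes range over the first cells of their sides. By convention, $Y^{ab}\equiv1$ if $ab$ is not an edge of $R$.

A *round* permutes each $B_a$ uniformly and independently, and cuts it into $q=m/L$ pieces. Pieces in the same position form boxes $Q^1,\dots,Q^q$. The round estimates
$$\Xi:=\frac1q\sum_{i=1}^q\Big(\theta_{Q^i}-\sum_{a<b}\operatorname{avg}_{Q^i}\phi_{ab}\Big)+\sum_{a<b}\operatorname{avg}_B\phi_{ab}.\tag{4}$$
It uses $\tilde\theta_{Q^i}$ for $\theta_{Q^i}$. It uses $N_Q$ star draws for each $\operatorname{avg}_{Q^i}\phi_{ab}$, and $qN_Q$ star draws for each $\operatorname{avg}_B\phi_{ab}$. Given a budget $N$, let $\tilde\theta_B(N)$ be the average of $\lceil N/(qN_Q)\rceil$ independent rounds.

**Lemma 2.4.** *If $N\ge mL^4$, then $\tilde\theta_B(N)$ has expected cost $O(N)$. It satisfies $\mathbb E[\tilde\theta_B(N)\mid A]=\theta_B$ and $\mathbb E(\tilde\theta_B(N)-\theta_B)^2\le C/N$.*

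### 2.5 Node scores and the final estimator

Lemma 2.4 still spends at least $L^4$ operations per node. The last step confines this expense to a small fraction of the nodes.

Let $m_0=L^{17}$. The first $rm_0$ nodes form a box of *landmarks* whose sides are intervals. For each motif edge, apply Lemma 2.1 to the whole $m_0\times m_0$ tile. For a non-landmark node $u$, define the *score*
$$G_v(u):=\operatorname{avg}_y\prod_{a:\,av\in R}Y_{uy_a}\prod_{e\not\ni v}\hat F^e,$$
where $y_a$ ranges over the $a$-th landmark side for each $a\ne v$. Let $\tilde G_v(u;K)$ be the average of $K$ star draws for $G_v(u)$.

**Lemma 2.5.** *Let $\eta^2:=\max_e\mathbb E\|\hat F^e-F^e\|_\square^2$. Then*
$$\mathbb E\{\tilde G_v(u;K)-\gamma_v(X_u)\}^2\le C\Big(\frac1K+\frac1{m_0\rho}+\eta^2\Big)\le C\Big(\frac1K+\frac1{L^8}\Big).$$
*The first inequality holds for any $m_0$ divisible by $1/\rho$ and any $[0,1]$-valued $\hat F^e$ computed from the edges among the landmarks.*

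We can now define $\hat\theta$ in the central range $n\le t\le nL^4$. Set
$$K=\lceil t/n\rceil,\qquad m=L^8/\rho,\qquad N_0=m^2\rho,\qquad p=\lceil N_0/K\rceil.$$
Divide the non-landmark nodes into as many disjoint *units* as possible, say $\nu$. A unit consists of a block $B$ of side $m$ and a set $P$ of $p$ further nodes. It returns
$$Z:=\tilde\theta_B(N_0)+\sum_{v=1}^r\Big\{\operatorname{avg}_{u\in P}\tilde G_v(u;K)-\operatorname{avg}_{u\in B_v}\tilde G_v(u;L^8)\Big\}.\tag{5}$$
The estimator is $\hat\theta:=\nu^{-1}\sum_{j=1}^\nu Z_j$.

Smaller budgets use the first $t$ nodes only. Larger budgets use a single block that covers almost the whole network. Section S4 gives the details.

## 3 Lower bounds

### 3.1 Optimality of the trade-off

**Theorem 3.1.** *Let $t\ge1$. Consider any randomized algorithm that accesses $A$ only through adaptively chosen range queries, and that sees at most $t$ edges in expectation under every graphon.*

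*(a) If its output $\hat\theta$ is unbiased for all graphons, then at every graphon with $f\le1/2$,*
$$\operatorname{Var}(\hat\theta)\ge\frac{\sigma^2}n+\frac{s^2\theta^2}{2t}.$$

*(b) Without the unbiasedness assumption, $\sup_f\mathbb E(\hat\theta-\theta)^2\ge c(1/n+1/t)$.*

Every algorithm of expected cost at most $t$ is covered, and no computational hardness conjecture is involved. An algorithm that reads $M$ single entries sees at most $M\rho$ edges in expectation. This gives the third row of the table in Section 1.4.

### 3.2 Sparser networks

For data-oblivious queries, a polynomial density condition cannot be avoided.

**Theorem 3.2.** *Let $R$ be the cycle on $r\ge3$ vertices, and let $(8r/\rho)^2\le M\le\binom n2$. Consider estimators that observe a data-oblivious set of entries of expected size at most $M$ and have unlimited computation. Their minimax mean squared error is of order*
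$$\frac1n+\frac1{M\rho}+\frac1{(M\rho^2)^{r/2}}.$$

Data-oblivious queries of expected cost $t$ under $f\equiv1$ cover at most $t/\rho$ entries on average. Their worst-case error is therefore at least of order $(t\rho)^{-r/2}$ in this range. This exceeds $1/t$ when $t\ll\rho^{-r/(r-2)}$. For triangles, the threshold is $t\asymp\rho^{-3}$.

## 4 Higher-order accurate risk control

Given the landmarks, the units (5) are i.i.d. with mean exactly $\theta$. Inference thus reduces to a one-sample problem. Ho and Shieh (2006) achieve such a reduction by blocking. Here it is obtained together with the trade-off (1).

Add independent random signs of size $N_0^{-1/2}$ to the $Z_j$. Let $\bar Z$, $\hat\varsigma$ and $\hat\kappa$ be the mean, standard deviation and skewness of the resulting empirical distribution, with $\hat\kappa=0$ if $\hat\varsigma=0$. Put $\Lambda:=2r^4\rho^{-s}N_0^{1/2}$, and draw an independent $\delta\sim N(0,128\Lambda^2\nu^{-1}\log\nu)$.

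With $z_\beta:=\Phi^{-1}(\beta)$, the Cornish–Fisher interval (Hall, 1992) is
$$\mathcal I_\beta:=\Big[\bar Z-\frac{\hat\varsigma\,\hat q(z_{1-\beta/2})}{\sqrt\nu},\ \bar Z-\frac{\hat\varsigma\,\hat q(z_{\beta/2})}{\sqrt\nu}\Big],\qquad\hat q(z):=z-\frac{\hat\kappa(2z^2+1)}{6\sqrt\nu}-\delta.$$

**Theorem 4.1.** *Fix $\beta\in(0,1)$. Let $n\ge t_0$ and $n\le t\le nL^4$. There are constants $C_1=C_1(R)$ and $C=C(R,\beta)$ such that, for every graphon,*
$$\big|\mathbb P(\theta\in\mathcal I_\beta)-(1-\beta)\big|\le C\lambda^{C_1}n^{-1}\log^2n.$$
*If this bound tends to zero, $t/n\to\infty$ and $\sigma$ is bounded away from zero, then the length of $\mathcal I_\beta$ is $2z_{1-\beta/2}\,\sigma n^{-1/2}\{1+o_p(1)\}$.*

For example, suppose $\rho=n^{-o(1)}$, and choose $\lambda=n^{o(1)}$ tending to infinity. The coverage error is then $n^{-1+o(1)}$ at near-linear cost. For $r\ge3$, the bound in Theorem 4.1 of Shao et al. (2023) needs more than $n^2$ terms to be $o(n^{-1/2})$, and it assumes non-degeneracy.

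## 5 Discussion

The exponent $C_0$ is far too large for the procedure to be run as written, and we report no simulations. The theorems determine the complexity of the problem in a polynomial range of sparsity. The smallest possible set-up cost remains open, as does the question of whether fast matrix multiplication is necessary.

The model has two further limitations. First, our errors are relative errors only when $\theta$ is bounded away from zero, so networks with heavy-tailed degrees need different arguments. Second, the lower bounds concern range queries. They do not cover algorithms that receive precomputed summaries, such as degrees, free of charge.

## Supplementary Material

### S1 Preliminaries

**A cut-norm bound.** Suppose $\chi$ is a product of factors bounded by one in absolute value, none of which depends on both $u_a$ and $u_b$. Fixing all other variables gives
$$|\operatorname{avg}M(u_a,u_b)\chi|\le\|M\|_\square.\tag{6}$$
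Also, the cut norm of a matrix is at most the average cut norm of its tiles.

**The Hoeffding decomposition.** We use the version with edge variables (Janson and Nowicki, 1991). Write $A_{ij}=\mathbb 1\{\zeta_{ij}\le W_{ij}\}$ with independent uniform $\zeta_{ij}$. Let $\mathcal F_I$ be generated by the $X_i$ and $\zeta_{ij}$ with $i,j\in I$. For $S\subseteq[r]$, put
$$h_S(\mathbf u_S):=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[Y_R(\mathbf u)\mid\mathcal F_{\mathbf u_{S'}}].$$
Then $Y_R=\sum_Sh_S$, with $h_\emptyset=\theta$ and $h_{\{v\}}=\gamma_v(X_{u_v})-\theta$.

Conditioning on $\mathcal F_I$ and then on $\mathcal F_{I'}$ equals conditioning on $\mathcal F_{I\cap I'}$. Hence components on different node sets are orthogonal. If $e(S)$ counts the motif edges inside $S$, then
$$\mathbb Eh_S^2\le\mathbb E\big(\mathbb E[Y_R\mid\mathcal F_{\mathbf u_S}]\big)^2\le\rho^{-e(S)}\le\lambda^{|S|}.$$
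For a box $B$ of side $m$, it follows that
$$\mathbb E(\operatorname{avg}_Bh_S)^2\le m^{-|S|}\rho^{-e(S)}\le(\lambda/m)^{|S|}.\tag{7}$$
In particular, if $m\ge\lambda^3$, then
$$\mathbb E\Big\{\theta_B-\theta-\sum_v\operatorname{avg}_{u\in B_v}\big(\gamma_v(X_u)-\theta\big)\Big\}^2\le\frac C{m^2\rho}.\tag{8}$$

Put $H_n:=\theta+n^{-1}\sum_ig(X_i)$. The same calculation applies to the complete moment, where a node set occurs in at most $r!$ orders. It gives
$$\mathbb E(\hat\theta_n-H_n)^2\le\frac C{n^2\rho}\qquad(n\ge\lambda^3).\tag{9}$$

**A variance identity.** Suppose $\hat\theta$ is unbiased for all graphons and has finite variance. Give the $X_i$ the density $1+\epsilon g$, with $\epsilon$ small. By the quantile transform, this is again a graphon model. The derivative of $\theta$ at $\epsilon=0$ is $\sum_v\mathbb E[\gamma_vg]=\sigma^2$.

Differentiating the unbiasedness identity gives $\operatorname{Cov}(\hat\theta,\sum_ig(X_i))=\sigma^2$. Therefore
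$$\operatorname{Var}(\hat\theta)=\sigma^2/n+\mathbb E(\hat\theta-H_n)^2.\tag{10}$$

**Proof of Lemma 2.1.** Use the inner product $q^{-2}\sum_{i,j}M_{ij}M'_{ij}$. For $V\in[0,1]^{q\times q}$, put $D=Y-V$ and
$$\mathcal J(V):=\tfrac14q^{-4}\operatorname{tr}\{(DD^\top)^2\}.$$
This function is convex, being a multiple of the fourth power of a Schatten norm. Its gradient is $-q^{-2}DD^\top D$, whose entries are bounded by $\rho^{-3}$.

Start from $V_0=0$ and take $q^2$ gradient steps of size $\epsilon=\rho^3/q$. After each step, clip the entries to $[0,1]$ and round them down to multiples of $q^{-2}$. Clipping does not increase the distance to $F$. Rounding increases the squared distance by at most $2q^{-2}$. By convexity,
$$\|V_{j+1}-F\|^2\le\|V_j-F\|^2-2\epsilon\{\mathcal J(V_j)-\mathcal J(F)\}+3q^{-2}.$$
Let $\hat F$ be the iterate with the smallest $\mathcal J$. Summing the last display gives $\mathcal J(\hat F)\le\mathcal J(F)+2\rho^{-3}/q$. Each step costs $O(q^3)$.

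The quantity $4\mathcal J(F)$ is an average of products of four centered entries, taken from two rows and two columns. Such a product has mean zero unless the rows or the columns coincide. Hence $4\mathbb E\mathcal J(F)\le2\rho^{-4}/q$ and $4\mathbb E\mathcal J(\hat F)\le10\rho^{-4}/q$.

Finally, $\|Y-V\|_\square^4\le q^{-4}\|Y-V\|_{\rm op}^4\le4\mathcal J(V)$. The triangle inequality and $10^{1/4}+2^{1/4}<3$ finish the proof. ∎

**Proof of Lemma 2.2.** A uniform window contains a given node of an interval $I$ with probability $1/(\rho|I|)$. This proves unbiasedness.

The output is at most the product of the $j$ neighbor counts. Given $X$ and the windows, these counts are independent. Each is at most $1/\rho$, has mean at most one, and has second moment at most two. The remaining claims follow. ∎

### S2 Proof of Lemma 2.3

Every draw and every trial is unbiased given $A$, and they are conditionally independent. By Lemma 2.2, it suffices to show that one trial $V$ has expected cost $O(k^{17/6})$ and satisfies $\mathbb EV^2\le Ck^{-17/6}$.

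**Cost.** Enumerate the list entries of the unmarked vertices in their fixed order. Discard a partial tuple as soon as one of the factors $Y^e$, $e<i$, inside it vanishes. At any depth there are $\prod_a\rho^{-d_a}$ candidate tuples, and each survives with probability at most $\prod_a\rho^{d_a}$. So at most one survives in expectation. Each survivor has at most $\lambda$ extensions, and the enumeration costs $O(\lambda)$ in expectation.

For each complete survivor, the remaining sum runs over the three lists of length $k$. After absorbing the one-variable factors, it has the form
$$\sum_{x,y,z}M_1(x,y)M_2(y,z)M_3(x,z).$$
Strassen's (1969) algorithm multiplies $k\times k$ matrices in $O(k^{\log_27})$ operations. Since $\log_27<17/6$, the cost bound follows.

**Second moment.** For $S\subseteq[r]$, let $\operatorname{avg}_S$ denote the average over $\mathbf u,\mathbf u'\in Q$ with $\mathbf u_S=\mathbf u'_S$ and all other coordinates independent and uniform. Group pairs of list positions by the set $S$ on which they agree. This gives
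$$\mathbb EV^2=\sum_Sp_S\,\mathbb E\Gamma_S,\qquad\Gamma_S:=\operatorname{avg}_S\psi_{ij}(\mathbf u)\psi_{ij}(\mathbf u'),\qquad0\le p_S\le\prod_{a\in S}n_a^{-1}.$$

Let $\Pi$ be the product of those factors $Y^e$ of $\psi_{ij}$ whose endpoints are both unmarked. Let $e_\Pi(S)$ count these edges inside $S$. Each of them is counted by $d_a$ at its later endpoint. Hence
$$p_S\le\rho^{e_\Pi(S)}\ \text{ for all }S,\qquad p_S\le k^{-3}\rho^{e_\Pi(S)}\ \text{ if }S\supseteq T.\tag{11}$$
Allowing for accidental coincidences outside $S$,
$$\mathbb E\big[\operatorname{avg}_S\Pi(\mathbf u)\Pi(\mathbf u')\mid X\big]\le\sum_{S'\supseteq S}L^{-|S'\setminus S|}\rho^{-e_\Pi(S')}\le2^r\rho^{-e_\Pi(S)}.\tag{12}$$
The last step uses $e_\Pi(S')\le e_\Pi(S)+d|S'\setminus S|$ and $L\ge\rho^{-d}$.

In the two copies of $\psi_{ij}$, at most $8d$ factors touch a marked vertex. Each is bounded by $1/\rho$, and $\rho^{-8d}\le\lambda^8$. All other factors outside the two copies of $\Pi$ lie in $[0,1]$.

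*Case $S\supseteq T$.* Here $|\Gamma_S|\le\lambda^8\operatorname{avg}_S\Pi(\mathbf u)\Pi(\mathbf u')$. By (11) and (12), $p_S\mathbb E|\Gamma_S|\le C\lambda^8k^{-3}$.

*Case $S\not\supseteq T$.* Choose $a\in T\setminus S$ and an edge $e=ab\in\{i,j\}$ containing it. The variable $u_a$ occurs only in the first copy. So $D^e(u_a,u_b)$ is the only factor that depends on both $u_a$ and $u_b$. Neither copy of $\Pi$ depends on these variables. By (6),
$$|\Gamma_S|\le\lambda^8\|D^e\|_\square\operatorname{avg}_S\Pi(\mathbf u)\Pi(\mathbf u').$$

The matrix $D^e$ is computed from $Y^e$ alone, so it is independent of $\Pi$ given $X$. Lemma 2.1 gives $\mathbb E\|D^e\|_\square\le3\lambda\ell^{-1/4}\le3k^{-3}$. By (11) and (12), again $p_S\mathbb E|\Gamma_S|\le C\lambda^8k^{-3}$.

Summing over $S$ and using $\lambda^8=k^{1/6}$ completes the proof. ∎

### S3 Proof of Lemma 2.4

There are $O(m/L)$ tiles involving a first cell. Their dense models cost $O(mL^4)$ in total. A round has expected cost $O(qN_Q)$, and $qN_Q=mL\ell^3\le N$. This proves the cost bound.

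Given $A$, the rounds are i.i.d. with mean $\theta_B$. It remains to bound the mean squared error of one round by $C/(qN_Q)$. Given $A$ and the permutations, the estimates of the separate terms in (4) are independent and unbiased. By Lemmas 2.2 and 2.3, they contribute at most $C/(qN_Q)$. We are left with $\Xi-\theta_B$.

Write $\omega:=q^{-1}\sum_i\operatorname{avg}_{Q^i}-\operatorname{avg}_B$. Since the pieces partition each side, $\omega$ annihilates every function of a single coordinate. Moreover,
$$\mathbb E[Y_R\mid\mathcal F_{\{u_a,u_b\}}]=Y^{ab}\Psi_{ab},\qquad\Psi_{ab}:=\mathbb E\Big[\prod_{e\ne ab}F^e\,\Big|\,X_{u_a},X_{u_b}\Big].$$
Consequently,
$$\Xi-\theta_B=\sum_{|S|\ge3}\omega(h_S)+\sum_{a<b}\omega(M_{ab}),\qquad M_{ab}:=Y^{ab}(\Psi_{ab}-\hat\Psi_{ab}).\tag{13}$$

**Terms with $|S|\ge3$.** Condition on the permutations. The boxes have disjoint node sets, so (7) gives
$$\mathbb E\,\omega(h_S)^2\le\frac{C\lambda^3}{qL^3}\le\frac C{qN_Q}.$$

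**Size of $M_{ab}$.** Let $\bar\Psi_{ab}$ be $\hat\Psi_{ab}$ with $F$ in place of $\hat F$. Fix one cell of $B_a$ and one cell of $B_b$. Multiply $\hat\Psi_{ab}-\bar\Psi_{ab}$ by its sign, and telescope over the edges $e\ne ab$.

The sign is a function of $(u_a,u_b)$, so it does not depend on both endpoints of any such $e$. By (6), the average of $|\hat\Psi_{ab}-\bar\Psi_{ab}|$ over the two cells is at most the sum of the cut norms of $\hat F^e-F^e$ on the relevant tiles. Its expectation is at most $C\lambda L^{-1/4}$.

Given $X_{u_a}$ and $X_{u_b}$, two summands of $\bar\Psi_{ab}$ are independent unless they share a node. Hence $\mathbb E(\bar\Psi_{ab}-\Psi_{ab})^2\le r/L$. Since $|\Psi_{ab}-\hat\Psi_{ab}|\le1$,
$$\mathbb E\operatorname{avg}M_{ab}^2\le\rho^{-2}\,\mathbb E\operatorname{avg}|\Psi_{ab}-\hat\Psi_{ab}|\le C\lambda^3L^{-1/4}\le C\ell^{-3}.\tag{14}$$

**Effect of the permutations.** Condition on $(X,A)$, which fixes $M_{ab}$. Then $\omega(M_{ab})=\operatorname{tr}(M_{ab}^\top P_1\Omega P_2^\top)$, where $P_1$ and $P_2$ are independent uniform permutation matrices. The fixed matrix $\Omega$ has zero row and column sums, and $\|\Omega\|_F^2\le1/(qL^2)$.

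For vectors $x,x'$ with zero sum,
$$\mathbb E\,P_1x(P_1x')^\top=\frac{x^\top x'}{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big).$$
Apply this identity to the left and right singular vectors of $\Omega$. We obtain
$$\mathbb E[\omega(M_{ab})^2\mid X,A]\le\frac{\|\Omega\|_F^2\|M_{ab}\|_F^2}{(m-1)^2}\le\frac4{qL^2}\operatorname{avg}M_{ab}^2.$$
By (14), the expectation of the right side is at most $C/(qN_Q)$. Together with (13), this proves the lemma. ∎

### S4 Proofs of Lemma 2.5 and Theorem 2.1

**Proof of Lemma 2.5.** We pass from $\tilde G_v(u;K)$ to $\gamma_v(X_u)$ in four steps and bound the mean squared error of each.

1. Replace $\tilde G_v(u;K)$ by $G_v(u)$. Lemma 2.2 bounds the error by $2^d/K$.
2. Replace each $Y_{uy_a}$ by $F_{uy_a}$. Condition on $X$ and the edges among the landmarks. Two summands are uncorrelated unless they share an edge at $u$, and their covariance is at most $\rho^{-j}$ if they share $j$ such edges. The error is at most $\sum_{j\ge1}\binom dj(m_0\rho)^{-j}\le2^d/(m_0\rho)$.
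3. Replace each $\hat F^e$ by $F^e$. Telescoping and (6) bound the error by $s^2\eta^2$.
4. Replace the landmark average by its mean given $X_u$, which is $\gamma_v(X_u)$. The error is at most $r/m_0$.

For $m_0=L^{17}$, Lemma 2.1 gives $\eta^2\le9\lambda^2L^{-17/2}\le9L^{-8}$. Also $m_0\rho\ge L^8$. ∎

**Proof of Theorem 2.1.** All queries described above are data-oblivious. By (9) and (10), it suffices to prove unbiasedness, the cost bound, and
$$\mathbb E(\hat\theta-H_n)^2\le C/t.\tag{15}$$

*Case 1: $n\le t\le nL^4$.* Let $\mathcal L$ be the $\sigma$-field generated by the landmark positions and the edges among the landmarks. Given $\mathcal L$, the units are i.i.d. The conditional mean of $\tilde G_v(u;K)$ depends on neither $u$ nor $K$. Hence $\mathbb E[Z\mid\mathcal L]=\theta$.

Write $Z=\theta+\operatorname{avg}_Pg+\mathcal R$. Then $\mathbb E[\mathcal R\mid\mathcal L]=0$, and
$$\mathcal R=\{\tilde\theta_B(N_0)-\theta_B\}+\Big\{\theta_B-\theta-\sum_v\operatorname{avg}_{B_v}(\gamma_v-\theta)\Big\}+\sum_v(\operatorname{avg}_P-\operatorname{avg}_{B_v})(\tilde G_v-\gamma_v).\tag{16}$$
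Since $N_0=mL^8$, Lemma 2.4 and (8) bound the second moments of the first two terms by $C/N_0$.

Given $\mathcal L$, the variables $\tilde G_v-\gamma_v$ are independent across nodes, and their common mean cancels in the last term. Since $K\le L^4$, Lemma 2.5 bounds the second moment of that term by $C/(pK)+C/(mL^8)$. Thus
$$\mathbb E\mathcal R^2\le C/N_0.\tag{17}$$

The blocks contain at most $nrm/p\le nr/L^4$ nodes in total. The landmarks and the unused nodes number at most $(2r+1)L^{17}\le n/L^4$. Therefore
$$n-\nu p\le(r+1)n/L^4\le\min(n/2,\,Cn/K).\tag{18}$$
It follows that $\nu N_0\asymp nK\asymp t$. The expected cost is $O(m_0^5+\nu N_0)=O(t)$.

By (17), the average of the $\nu$ remainders has second moment at most $C/t$. The average of $g$ over the $\nu p$ nodes in the sets $P$ differs from its average over all nodes by a variable with second moment $\sigma^2\{1/(\nu p)-1/n\}$. By (18), this is at most $C/t$. This proves (15).

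*Case 2: $t<n$.* Apply Case 1 to the first $t$ nodes, and use $\mathbb E(H_t-H_n)^2\le\sigma^2/t$.

*Case 3: $nL^4<t\le n^2\rho$.* Put $m=L\lfloor n/(rL)\rfloor$, and split the first $rm$ nodes into $r$ intervals. Average $\tilde\theta_B(t)$ over the $r$ cyclic assignments of these intervals to the motif vertices. The result is unbiased and has expected cost $O(t)$. By Lemma 2.4 and (8), its mean squared distance from $H_{rm}$ is at most $C/t+C/(m^2\rho)\le C/t$.

Let $P'$ be the set of the $j<rL$ remaining nodes. If $j>0$, construct the landmarks as before, and let $P''$ be the $L^2$ nodes that follow them. Add the correction
$$\frac jn(\operatorname{avg}_{P'}-\operatorname{avg}_{P''})\sum_v\tilde G_v(\cdot\,;L^8).$$
It has mean zero and expected cost $O(t_0)$. By Lemma 2.5, its mean squared distance from
$$H_n-H_{rm}=\frac jn\big(\operatorname{avg}_{P'}g-\operatorname{avg}_{[rm]}g\big)$$
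is at most $C(L/n)^2(L^{-8}+L^{-2}+n^{-1})\le C/n^2$. This proves (15) in the last case. ∎

### S5 Proofs for Section 3

We use the standard two-point bound. If two data distributions have total variation distance at most $1/2$ and their parameters differ by $\epsilon$, then every estimator has mean squared error at least $\epsilon^2/16$ under one of them.

**Proof of Theorem 3.1.** View each range query as revealing its previously unseen entries one at a time. Given $X$ and the past, a newly revealed entry is Bernoulli$(W_{ij})$. Hence
$$\mathbb E\sum_{\rm revealed}W_{ij}=\mathbb E\sum_{\rm revealed}A_{ij}\le t.\tag{19}$$

(a) In the family $(1+\epsilon)f$, the score of $X$ and the query transcript at $\epsilon=0$ is
$$U=\sum_{\rm revealed}\frac{A_{ij}-W_{ij}}{1-W_{ij}}.$$
Given $X$, this is a sum of martingale differences. So $U$ is uncorrelated with $H_n$, and $\mathbb EU^2\le2t$ by (19).

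The likelihood ratio is a polynomial in $\epsilon$ with bounded coefficients, so we may differentiate the unbiasedness identity. This gives $\mathbb E[\hat\theta U]=s\theta$. By Cauchy–Schwarz, $\mathbb E(\hat\theta-H_n)^2\ge s^2\theta^2/(2t)$. Now apply (10).

(b) Compare $f\equiv1/2$ with $f\equiv(1-\epsilon)/2$, where $\epsilon=1/(4\sqrt t)$. Each revealed entry contributes at most $4\epsilon^2W_{ij}$ to the Kullback–Leibler divergence. By (19), the total is at most $1/4$. The moments differ by at least $c/\sqrt t$.

Next compare the graphons $f=\frac12\mathbb 1\{x,y\le a\}$ with $a=1/2+1/(8\sqrt n)$ and $a=1/2$. Even if every indicator $\mathbb 1\{X_i\le a\}$ is observed, the divergence is at most $1/16$. The moments $2^{-s}a^r$ differ by at least $c/\sqrt n$. Pinsker's inequality and the two-point bound finish the proof. ∎

**Proof of Theorem 3.2, lower bound.** The first two terms follow from Theorem 3.1(b). For the third, the observed set $\mathcal G$ has at most $2M$ entries with probability at least $1/2$. We condition on such a set and use moment matching.

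For $1\le i\le r$, put $\alpha_i^+=r^{-1}\cos(2\pi i/r)$ and $\alpha_i^-=r^{-1}\cos((2i+1)\pi/r)$. Expanding the cosines in exponentials shows that the power sums of $\alpha^+$ and $\alpha^-$ agree in degrees below $r$ and differ in degree $r$.

For $x,y\in\{\pm1\}^r$, let $w^\pm(x,y)=\sum_i\alpha_i^\pm x_iy_i\in[-1,1]$. Give each node $J$ independent uniform sign vectors $x^1,\dots,x^J$, and define the step graphons
$$f^\pm=\frac12+\frac1{4J}\sum_{j=1}^Jw^\pm(x^j,y^j).$$
Their nonzero eigenvalues are $1/2$ and the nonzero $\alpha_i^\pm/(4J)$, the latter each repeated $J$ times. The cycle moment is the sum of the $r$-th powers of the eigenvalues. So the two moments differ by $cJ^{1-r}$.

Change the $J$ layers from $w^+$ to $w^-$ one at a time. When layer $j$ is changed, the observed network can be generated from a one-layer network $A'$ with edge probabilities $\frac\rho2(1+w^\pm/J)$. To do so, draw the other layers independently and report an edge with probability
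$$\frac12A'_{uv}+\frac\rho4\Big(1+\frac1J\sum_{j'\ne j}w^{(j')}_{uv}\Big)\in[0,1].$$
This rule is the same under both signs. Hence the total variation distance between $f^+$ and $f^-$ is at most $J$ times that between the two one-layer models on $\mathcal G$.

Expand the one-layer likelihood ratios $\mathcal M^\pm$ in the orthonormal product basis of the Erdős–Rényi model with density $\rho/2$. With $\epsilon=\rho/\{(2-\rho)J^2\}$,
$$\|\mathcal M^+-\mathcal M^-\|_2^2=\sum_{H\subseteq\mathcal G}\epsilon^{|H|}(\tau_H^+-\tau_H^-)^2,\qquad\tau_H^\pm:=\mathbb E\prod_{uv\in H}w^\pm(x_u,x_v).$$
Flipping one sign vector shows that $\tau_H^\pm=0$ unless all degrees of $H$ are even. Moreover, $\tau_H^\pm$ is a symmetric polynomial of degree $|H|$ in $\alpha^\pm$. By Newton's identities, $\tau_H^+=\tau_H^-$ whenever $|H|<r$.

Every graph with even degrees is an edge-disjoint union of cycles. The number of $j$-cycles in $\mathcal G$ is at most the trace of the $j$-th power of its adjacency matrix, and so at most $(4M)^{j/2}$. With $\epsilon_0=1/(4\sqrt M)$, this gives
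$$\sum_{H\text{ even}}\epsilon_0^{|H|}\le\exp\Big(\sum_{j\ge3}2^{-j}\Big)<2.$$
If $\epsilon\le\epsilon_0$, it follows that $\|\mathcal M^+-\mathcal M^-\|_2^2\le8(\epsilon/\epsilon_0)^r$.

Put $a=\rho\sqrt M\ge1$ and $J=\lceil C'a^{r/(2r-2)}\rceil$. For large $C'$ we have $\epsilon\le\epsilon_0$, and the total variation distance is at most $Ca^{r/2}J^{1-r}\le1/2$. The moments differ by at least $ca^{-r/2}$. The two-point bound gives the third term.

**Upper bound.** Put $m=m_0=\rho^{-1}\lfloor\rho\sqrt M/(4r)\rfloor$. On the landmarks, let $\hat F^e$ minimize $\|Y^e-V\|_\square$ over $V\in[0,1]^{m\times m}$. Then $\|\hat F^e-F^e\|_\square\le2\|Y^e-F^e\|_\square$. Bernstein's inequality and a union bound over sign vectors give
$$\mathbb P(\|Y^e-F^e\|_\square>x)\le2\cdot4^m\exp\{-m^2\rho x^2/(2+x)\}.$$
Since $m\rho\ge1$, integration yields $\eta^2\le C/(m\rho)$.

Use a single unit (5), computing $\theta_B$ exactly and making $m\rho$ draws per block node. Take $p=\min(n-2rm,m^2\rho)$ and $K=\lceil m^2\rho/p\rceil\le m\rho$. At most $4r^2m^2\le M$ entries are observed. By (16), (7) and Lemma 2.5, the mean squared error is at most
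$$\frac Cp+\frac C{m^2\rho}+C\sum_{|S|\ge2}m^{-|S|}\rho^{-e(S)}.$$
A proper nonempty subset of a cycle has $e(S)\le|S|-1$. The sum is therefore at most $C/(m^2\rho)+(m\rho)^{-r}$, which gives the claim. ∎

### S6 Proof of Theorem 4.1

Condition on $\mathcal L$. The deterministic bounds on draws and trials give $|Z|\le r^4\rho^{-s}$. The added signs make the variance at least $1/N_0$. So the standardized units $\xi_1,\dots,\xi_\nu$ are i.i.d. with mean zero, variance one and $|\xi_j|\le\Lambda$. Put $\kappa=\mathbb E\xi_1^3$.

Let $\epsilon$ denote quantities bounded by $C\Lambda^C\nu^{-1}\log^2\nu$. We may assume that this bound is small, since otherwise the coverage claim is trivial.

Fix $z$. By Hoeffding's inequality and the Gaussian tail bound, with probability $1-O(1/\nu)$ the first three sample moments are within $C\Lambda^3\sqrt{\log\nu/\nu}$ of their means, and $|\delta|\le C\Lambda\nu^{-1/2}\log\nu$. On this event, Taylor expansion turns the inequality $\sqrt\nu(\bar Z-\theta)/\hat\varsigma\le\hat q(z)$ into
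$$U+\delta\le z-\frac{\kappa(2z^2+1)}{6\sqrt\nu}+O(\epsilon),\qquad U:=\frac1{\sqrt\nu}\sum_j\xi_j',\quad\xi_j':=\xi_j-\frac{z(\xi_j^2-1)}{2\sqrt\nu}.\tag{20}$$

The $\xi_j'$ are centered and bounded by $2\Lambda$. Their variance is $1-z\kappa/\sqrt\nu+O(\Lambda^4/\nu)$, and their third moment is $\kappa+O(\Lambda^6/\sqrt\nu)$.

For $|x|\le x_0:=\sqrt\nu/(8\Lambda)$, a third-order Taylor bound gives $|\mathbb Ee^{\mathrm ixU}|\le e^{-x^2/4}$. Expanding the logarithm in the same range gives
$$\Big|\mathbb Ee^{\mathrm ixU}-e^{-x^2/2}\Big\{1+\frac\kappa{\sqrt\nu}\Big(\frac{zx^2}2-\frac{\mathrm ix^3}6\Big)\Big\}\Big|\le\frac{C\Lambda^C}\nu(x^2+x^8)e^{-x^2/4}.$$
By the choice of its variance, $\delta$ satisfies $\int_{|x|>x_0}|\mathbb Ee^{\mathrm ix\delta}|\,|x|^{-1}dx=O(1/\nu)$. Convolution with $\delta$ changes the smooth approximating function by $O(\epsilon)$. Fourier inversion now gives, uniformly in $y$,
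$$\mathbb P(U+\delta\le y)=\Phi(y)+\frac{\kappa\,\Phi'(y)}{\sqrt\nu}\Big(\frac{zy}2-\frac{y^2-1}6\Big)+O(\epsilon).$$

At the threshold in (20), the terms of order $\nu^{-1/2}$ cancel, leaving $\Phi(z)+O(\epsilon)$. Apply this at both endpoints and average over $\mathcal L$. Both $\Lambda$ and $n/\nu$ are bounded by powers of $\lambda$ that depend only on $R$. This proves the coverage bound.

The length of the interval is exactly $2z_{1-\beta/2}\hat\varsigma/\sqrt\nu$. By (17), the conditional standard deviation of a perturbed unit is $p^{-1/2}\{\sigma+O_p(K^{-1/2})\}$. The ratio of $\hat\varsigma$ to this quantity tends to one in probability, by the concentration bound above. Finally, $\nu p/n\to1$ by (18). ∎
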